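# SHARP UNIFORM-IN-TIME ERROR BOUNDS FOR DISCRETIZATIONS OF GRADIENT-LIKE FLOWS CONVERGING TO A LOCAL MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $C^{2,1}$ vector field satisfying the angle and comparability condition with a $C^{3,1}$ Lyapunov function, and a solution converging to a local minimizer with Łojasiewicz exponent $\nu$. Merlet and Nguyen showed that θ-schemes approximate such a solution uniformly in time as the step $h$ tends to $0$. We determine the worst-case rate. For a class of one-step schemes of order $p$ containing the θ-schemes, the error is $O(h^p)$ if $\nu>1/4$, at most a positive power of $h$ if $\nu=1/4$, and $O(|\log h|^{-2\nu/(1-4\nu)})$ if $\nu<1/4$. For each $\nu<1/4$, we construct a system on which every θ-scheme attains the last rate for an open set of initial data. If the limit is not a local minimizer, the θ-schemes can converge to the wrong equilibrium, for an open set of data and all small steps.

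## 1. Introduction.

Let $M\subset\mathbf R^d$ be a smooth embedded manifold without boundary and let $G$ be a tangent vector field on $M$. We study time discretizations of

$$\dot u=G(u),\qquad t\ge0,\quad u(t)\in M, \tag{1}$$

when (1) has a Lyapunov function $F$ satisfying the angle and comparability condition

$$\langle G,-\nabla F\rangle\ \ge\ \frac\gamma2\left(|G|^2+|\nabla F|^2\right),\qquad 0<\gamma<1. \tag{2}$$

Suppose that $u(t)$ converges to a local minimizer $\varphi$ of $F$, near which the Łojasiewicz inequality holds:

$$|F-F(\varphi)|^{1-\nu}\le\beta|\nabla F|,\qquad 0<\nu\le 1/2. \tag{3}$$

Such an inequality is automatic when $M$ and $F$ are analytic [10].

Let $u_n$ be a numerical approximation of $u$ at time $t_n=nh$, with $u_0=u(0)$. Merlet and Nguyen [11], continuing [12], proved that the θ-scheme and a projected θ-scheme have a limit $\varphi(h)=\lim_n u_n$ for small $h$, and they estimated the speed of convergence in $n$. They also observed that

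$$\lim_{h\downarrow0}\ \sup_{n\ge0}|u_n-u(t_n)|=0,$$

so that these schemes can be used to compute $\varphi$. No rate in $h$ is given there. We ask how accurate the approximation $\varphi(h)\simeq\varphi$ is.

For $\nu<1/2$, Gronwall's lemma and the decay rates of [11] give the bound $|\log h|^{-\nu/(1-2\nu)}$. For smooth systems this bound is never optimal, and the answer changes its nature at $\nu=1/4$. Put

$$\omega_\nu(\delta)=\begin{cases}\delta&\text{if }\nu>1/4,\\ \delta^{\alpha}&\text{if }\nu=1/4,\\ |\log\delta|^{-2\nu/(1-4\nu)}&\text{if }\nu<1/4,\end{cases} \tag{4}$$

where $\alpha\in(0,1]$ depends on $F$ and $G$ near $\varphi$.

**Result 1** (Theorem 3.2). *In the above situation, let $F$ be $C^{3,1}$ and $G$ be $C^{2,1}$. For a scheme of order $p$ in the sense of Definition 3.1, and for small $h$,*
$$|\varphi(h)-\varphi|\le\sup_n|u_n-u(t_n)|\le C\,\omega_\nu(h^p).$$

The logarithmic rate does occur, and not only on exceptional trajectories.

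**Result 2** (Theorem 5.1). *For each $\nu<1/4$ there is such a system in $\mathbf R^5$ for which every θ-scheme satisfies*
$$|\varphi(h)-\varphi|\ge c\,|\log h|^{-2\nu/(1-4\nu)}$$
*for an open set of initial data and all small $h$. For $\nu=1/8,1/12,1/16,\dots$ the system is polynomial and this holds for almost every initial datum. For $\nu=1/4$, the exponent $\alpha$ has no positive lower bound independent of the system.*

Even for an open set of data, the assumption that $\varphi$ is a local minimizer cannot be removed.

**Result 3** (Theorem 5.2). *There is a polynomial system, satisfying (2) on each bounded set for a suitable $F$, with exactly two equilibria. For an open set of initial data, the exact solution converges to one of them, while every θ-scheme with a small enough step converges to the other.*

Error bounds that are uniform in time are classical near stable hyperbolic equilibria; see for instance [15]. The case $\nu>1/4$ reduces to $\nu=1/2$, where the minimizers form a nondegenerate manifold [14]. This is a well understood setting (see [1]), and we include it for completeness.

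For Euclidean gradient flows, the closest earlier estimate we know is that of Elkabetz and Cohen [4]. It controls the error of Euler's method through the smallest eigenvalue of $D^2F$, by means of the logarithmic norm [8, Section I.10]. That method does not apply under (2). Already for $F=x^2/2$ and $G=(-x,x)$ in the plane, the logarithmic norm of $DG$ is a positive constant. The system (1) is a gradient flow for some metric defined away from the equilibria [2], but the derivatives of this metric are not controlled.

Our main tool is a bound for the linearized flow which uses only (2), the regularity of the data and the sign of $F-F(\varphi)$ (Theorem 2.2). As in contraction analysis [9], we measure perturbations in a state-dependent norm. Ours is built from the Hessian of $F$ and is controlled by inequalities for nonnegative functions of the kind used by Fefferman and Phong [7]. The main step is to differentiate (2) along suitable polynomial curves.

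The examples rest on delayed loss of stability [13] and on its sensitivity to small imperfections [6]; see [5] for Euler discretizations of this phenomenon. Here the imperfection is the truncation error. The construction uses oscillating trajectories, which analytic gradient flows do not have according to the recent preprint [3]. We do not claim Results 2 and 3 for such flows.

Section 2 treats the continuous problem. Section 3 proves the error estimate for abstract schemes, and Section 4 checks its hypothesis for concrete ones. The examples are in Section 5. Section 6 applies the estimate to the Landau–Lifshitz scheme studied in [11].

## 2. The continuous case.

We use the following hypotheses at a point $\varphi\in M$.

- $F$ is locally $C^{3,1}$ and $G$ is locally $C^{2,1}$. (H1)
- Condition (2) holds near $\varphi$. (H2)
- $\varphi$ is a local minimizer of $F$. (H3)
- Inequality (3) holds near $\varphi$. (H4)

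Condition (2) means that $-dF(G)\ge c(|G|^2+|dF|^2)$ for some $c>0$, so all four hypotheses are preserved by smooth changes of coordinates. We therefore work in a chart. We assume that $\varphi=0\in\mathbf R^d$, that $F(0)=0$, and that $F\ge0$ and the hypotheses in force hold on $\bar B(0,2\sigma)$. The flow of (1) is denoted by $\Phi_t$. The positive constants $c,C$ may change from line to line.

We write $E(t)$ for a function of the form $Ce^{-ct}$ if $\nu=1/2$, and $C(1+t)^{-1/(1-2\nu)}$ if $\nu<1/2$. The first lemma is standard; compare [11, Theorems 2.7 and 2.11].

**Lemma 2.1.** *Assume (H1)–(H4). There is a ball $B_1$ centered at $0$ such that, for $v\in B_1$ and $t\ge0$, we have $\Phi_t(v)\in B(0,\sigma)$ and*
$$F(\Phi_t(v))\le E(t),\qquad \int_t^\infty|G(\Phi_\tau(v))|\,d\tau\le CF(\Phi_t(v))^\nu. \tag{5}$$

*Proof.* The zeros of $F$ are equilibria. Elsewhere, (2) and (3) give $-\frac d{dt}F\ge cF^{2-2\nu}$ and $-\frac d{dt}F^\nu\ge c|G|$. The second inequality keeps the solution in $B(0,\sigma)$ when $|v|$ is small. Integration gives (5). □

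The next estimate does not use the Łojasiewicz inequality.

**Theorem 2.2.** *Assume (H1)–(H3). There are $\varepsilon_0,C>0$ such that every solution $u:[0,T]\to B(0,\sigma)$ with $F(u(0))\le\varepsilon_0^4/2$ satisfies*
$$\|D\Phi_T(u(0))\|\le(2+T)^C\exp\left(C\int_0^T\sqrt{F(u(t))}\,dt\right). \tag{6}$$

We need two pointwise lemmas. In both, $u$ and $\varepsilon$ satisfy

$$u\in B(0,\sigma),\qquad 0<\varepsilon\le\varepsilon_0,\qquad F(u)\le\varepsilon^4, \tag{7}$$

where $\varepsilon_0\le\sigma$ is small. The constants do not depend on $u$ or $\varepsilon$. We put $H=D^2F(u)$ and $\mathcal T=D^3F(u)$.

**Lemma 2.3.** *There is a constant $K$ such that $P:=H+K\varepsilon^2I\ge\varepsilon^2I$. Moreover, with $|\xi|_P^2=\langle P\xi,\xi\rangle$,*
$$|\mathcal T(\xi_1,\xi_2,\xi_3)|\le C\big(|\xi_1|_P|\xi_2||\xi_3|+|\xi_1||\xi_2|_P|\xi_3|+|\xi_1||\xi_2||\xi_3|_P\big). \tag{8}$$

*Proof.* Let $l(y)=\langle\nabla F(u),y\rangle+\frac16\mathcal T(y,y,y)$. For $|y|\le\sigma$, Taylor's formula and $F(u\pm y)\ge0$ give
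$$|l(y)|\le\varepsilon^4+\tfrac12\langle Hy,y\rangle+C|y|^4 .$$
Taking $|y|=\varepsilon$ gives $H\ge-C\varepsilon^2I$, which is the first claim. Since $l(y)-2l(y/2)=\frac18\mathcal T(y,y,y)$, we also get
$$|\mathcal T(y,y,y)|\le C\left(\varepsilon^4+|y|_P^2+|y|^4\right).$$
For a unit vector $e$ we have $\varepsilon\le|e|_P\le C$. The choice $y=c|e|_Pe$ yields $|\mathcal T(e,e,e)|\le C|e|_P$. Hence $|\mathcal T(\xi,\xi,\xi)|\le C|\xi|_P|\xi|^2$ for all $\xi$. Polarization gives (8) for unit vectors, and homogeneity gives it in general. □

**Lemma 2.4.** *Let $\Lambda=\varepsilon^2+|\nabla F(u)|^2/\varepsilon^4$. For every $\xi\in\mathbf R^d$,*
$$2\langle DG(u)\xi,P\xi\rangle\le-c|P\xi|^2+C\Lambda|\xi|_P^2. \tag{9}$$

*Proof.* Put $R=\gamma G+\nabla F$ and $k=\sqrt{1-\gamma^2}<1$. Expanding the square shows that (2) is equivalent to
$$|R|\le k|\nabla F|. \tag{10}$$
By homogeneity we may assume $|\xi|_P=\varepsilon^2$. Choose orthonormal coordinates in which $P$ is diagonal, with entries $\varepsilon^2\le\lambda_1\le\dots\le\lambda_d$. By (8),
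$$|\mathcal T_{ijl}|\le C\sqrt{\lambda_{\max(i,j,l)}}. \tag{11}$$

We first construct a curve along which $\nabla F$ is almost linear. For $|\tau|\le1$, define successively
$$y_i(\tau)=\tau\xi_i-\frac1{2\lambda_i}\sum_{j,l<i}\mathcal T_{ijl}\,y_j(\tau)y_l(\tau),\qquad i=1,\dots,d.$$
Then $y$ is a polynomial of degree at most $2^{d-1}$, with $y(0)=0$ and $y'(0)=\xi$. By (11) and induction on $i$,
$$\sqrt{\lambda_i}\,|y_i|\le C\varepsilon^2,\qquad\text{and hence}\qquad|y_i|\le C\varepsilon. \tag{12}$$
In particular $|y|\le\sigma$ if $\varepsilon_0$ is small. Taylor's formula reads
$$\partial_iF(u+y)=\partial_iF(u)+(\lambda_i-K\varepsilon^2)y_i+\frac12\sum_{j,l}\mathcal T_{ijl}y_jy_l+O(\varepsilon^3).$$
By (11) and (12), the terms with $\max(j,l)\ge i$ are $O(\varepsilon^3)$, and so is $K\varepsilon^2y_i$. The other quadratic terms combine with $\lambda_iy_i$ to give $\tau\lambda_i\xi_i$. Thus
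$$\nabla F(u+y(\tau))=\tau P\xi+O(\eta),\qquad \eta:=\varepsilon^3+|\nabla F(u)|. \tag{13}$$

Now let $\pi(\tau)=R(u)+DR(u)y(\tau)+\frac12D^2R(u)(y(\tau),y(\tau))$. This polynomial has degree at most $2^d$ and differs from $R(u+y(\tau))$ by $O(\varepsilon^3)$. By (10) and (13),
$$|\pi(\tau)|\le k|\tau||P\xi|+C\eta,\qquad|\tau|\le1.$$
All norms on polynomials of bounded degree are equivalent, so $|\pi''|\le C(|P\xi|+\eta)$ on $[-1,1]$. For $0<\tau\le1$ we obtain
$$|DR(u)\xi|=|\pi'(0)|\le\frac{|\pi(\tau)|+|\pi(0)|}{\tau}+\frac\tau2\sup|\pi''|\le(k+C\tau)|P\xi|+\frac{C\eta}\tau .$$
Fix $\tau$ so that $k+C\tau\le(1+k)/2$. We have $\gamma DG(u)\xi=DR(u)\xi-P\xi+K\varepsilon^2\xi$ and $\varepsilon^2|\xi|\le\eta$. Therefore
$$\gamma\langle DG(u)\xi,P\xi\rangle\le-\frac{1-k}2|P\xi|^2+C\eta|P\xi|\le-\frac{1-k}4|P\xi|^2+C\eta^2 .$$
Finally, $\eta^2\le2\Lambda\varepsilon^4=2\Lambda|\xi|_P^2$. □

*Proof of Theorem 2.2.* Set
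$$\delta^4=\frac{\varepsilon_0^4}{2(1+T)^2},\qquad\varepsilon(t)^4=F(u(t))+\delta^4,\qquad J=\log(2+T)+\int_0^T\sqrt{F(u(t))}\,dt .$$
The function $\varepsilon$ is nonincreasing, and (7) holds along the solution. We have $\varepsilon^2\le\sqrt F+\delta^2$ and, by (2), $|\nabla F|^2/\varepsilon^4\le-\frac2\gamma\frac d{dt}\log\varepsilon^4$. Hence
$$\int_0^T\Lambda\,dt\le CJ. \tag{14}$$

Put $b=|G(u)|_P/\varepsilon^2$. From (8) and $|\cdot|\le|\cdot|_P/\varepsilon$ we get $|\mathcal T(G,\xi,\xi)|\le Cb|\xi|_P^2$. Since $\varepsilon$ is nonincreasing, (9) shows that every solution of $\dot\xi=DG(u)\xi$ satisfies
$$\frac d{dt}|\xi|_P^2\le-c|P\xi|^2+C(\Lambda+b)|\xi|_P^2. \tag{15}$$

It remains to bound $\int b$. For this we use the particular solution $\xi=G(u)$. Let $\Gamma=|G(u)|_P^2$. Since $\Gamma\le|G||PG|$ and $|G|\le C|\nabla F|$,
$$b\,\Gamma=\frac{\Gamma^{3/2}}{\varepsilon^2}\le\frac{|G|}{\varepsilon^2}\,\Gamma^{1/2}|PG|\le C(\Lambda\Gamma)^{1/2}|PG|.$$
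By Young's inequality, the negative term in (15) absorbs any fixed multiple of $b\Gamma$, up to an error $C\Lambda\Gamma$. Thus $\dot\Gamma+b\Gamma\le C\Lambda\Gamma$. Dividing by $\Gamma+\delta^8$ and integrating, we find
$$\int_0^T\frac{b\,\Gamma}{\Gamma+\delta^8}\,dt\le C\int_0^T\Lambda\,dt+\log\frac{\Gamma(0)+\delta^8}{\delta^8}\le CJ .$$
Where $\Gamma\ge\delta^8$, the integrand on the left is at least $b/2$. Where $\Gamma\le\delta^8$, we have $b\le\varepsilon^2\le\Lambda$. Hence $\int_0^Tb\,dt\le CJ$.

Returning to an arbitrary solution $\xi$ in (15), we conclude that
$$|\xi(T)|\le\delta^{-1}|\xi(T)|_P\le e^{CJ}|\xi(0)|. \qquad\square$$

The next elementary lemma shows that the range $1/4<\nu<1/2$ needs no separate treatment.

**Lemma 2.5.** *If (H1)–(H4) hold with $\nu>1/4$, then (H4) holds with $\nu=1/2$.*

*Proof.* Write $u=(x,y)$, with $x$ in the kernel of $D^2F(0)$ and $y$ in its orthogonal complement. Near $0$, the equation $\partial_yF=0$ defines a $C^{2,1}$ graph $y=Y(x)$. The function $f(x)=F(x,Y(x))$ is $C^{3,1}$, because $\nabla f(x)=\partial_xF(x,Y(x))$. It suffices to prove that $f$ vanishes near $0$, since then $F\le C|y-Y(x)|^2\le C|\partial_yF|^2$.

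Since $f\ge0$ and $D^2f(0)=0$, we have $f(x)\le C|x|^4$. Let $Z=\{f=0\}$. The zeros of $F$ near $0$ lie on the graph, so (5) gives
$$\operatorname{dist}(x,Z)\le Cf(x)^\nu. \tag{16}$$
Choose $\eta\in(0,1)$ such that $\eta\sup_{B(0,2)}|\nabla\pi|\le\frac12\sup_{B(0,1)}|\pi|$ for all polynomials $\pi$ of degree at most $3$. Fix a small $x\ne0$. Call a radius $r\le|x|$ *good* if $\operatorname{dist}(\cdot,Z)\le\eta r$ on $B(x,r)$. Since $4\nu>1$, (16) shows that $r=|x|$ is good.

Let $r$ be good. The cubic Taylor polynomial of $f$ at $x$ is $O(r^4)$ on $Z\cap B(x,2r)$. By the choice of $\eta$, it is $O(r^4)$ on $B(x,r)$, and so is $f$. Then (16) gives $\operatorname{dist}(\cdot,Z)\le Cr^{4\nu}\le\eta r/2$ on that ball, so $r/2$ is good. By iteration, $x\in Z$. □

For $\nu<1/4$ we put
$$s=\frac{1-4\nu}{2-4\nu}\in(0,1/2).$$

**Corollary 2.6.** *Assume (H1)–(H4). If $B_1$ is small enough, then $\Phi_t$ is Lipschitz on $B_1$ with constant*
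$$L(t)=\begin{cases}C&\text{if }\nu>1/4,\\ (2+t)^N&\text{if }\nu=1/4,\\ C\exp(Ct^s)&\text{if }\nu<1/4,\end{cases}$$
*for suitable constants $C,N$. With $\alpha=1/(2N+1)$ in (4), we have, for small $\delta$,*
$$\inf_{T\ge0}\ \big[L(T+1)\,\delta+E(T)^\nu\big]\le C\,\omega_\nu(\delta). \tag{17}$$

*Proof.* For $\nu\le1/4$, insert (5) into (6).

For $\nu>1/4$, we may take $\nu=1/2$ by Lemma 2.5. Let $v\in B_1$, $v_\infty=\lim\Phi_t(v)$ and $A=DG(v_\infty)$. Expanding (2) and (3) at $v_\infty$ shows that the field $A\xi$ and the function $\frac12\langle D^2F(v_\infty)\xi,\xi\rangle$ satisfy them on $\mathbf R^d$, with the same constants. The length estimate in (5), applied to this linear system, gives $\|e^{tA}\|\le C$ uniformly in $v$ and $t\ge0$. Since $\|DG(\Phi_t(v))-A\|\le Ce^{-ct}$, Duhamel's formula and Gronwall's lemma bound $D\Phi_t(v)$.

For (17), let $T\to\infty$ if $\nu>1/4$, and take $T=\delta^{-2/(2N+1)}$ if $\nu=1/4$. If $\nu<1/4$, take $T^s=c|\log\delta|$, with $c$ so small that $L(T+1)\le C\delta^{-1/2}$. The result then follows from $\frac{\nu}{(1-2\nu)s}=\frac{2\nu}{1-4\nu}$. □

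**Remark 2.7.** By (5) and (17), the limit map $v\mapsto\lim_t\Phi_t(v)$ has modulus of continuity $C\omega_\nu$ near $\varphi$.

## 3. Abstract error estimates.

We return to the manifold $M$ and consider one-step schemes $u_{n+1}=S_h(u_n)$.

**Definition 3.1.** The scheme has *order* $p\ge1$ if, for each compact set $\mathcal K\subset M$ and all small $h$, the map $S_h:\mathcal K\to M$ is defined and
$$|S_h(v)-\Phi_h(v)|\le C_{\mathcal K}\,h^{p+1}|G(v)|,\qquad v\in\mathcal K. \tag{18}$$

**Theorem 3.2.** *Let $u$ be a solution of (1) converging to $\varphi$, and assume (H1)–(H4). Let $(u_n)$ be given by a scheme of order $p$, with $u_0=u(0)$. There are $h_0,C>0$, depending on the system, the solution and the scheme, such that for $h<h_0$ the sequence $(u_n)$ is defined for all $n$, converges to some $\varphi(h)$, and satisfies*
$$|u_n-u(t_n)|\le CL(t_n)\,h^p,\qquad n\ge0, \tag{19}$$
$$|\varphi(h)-\varphi|\le\sup_{n\ge0}|u_n-u(t_n)|\le C\,\omega_\nu(h^p). \tag{20}$$

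*Proof.* We begin with the discrete form of Lemma 2.1, following the argument of [11, Section 3]. Condition (18) remains valid in the chart of Section 2, where it gives $S_h(v)=v+hG(v)+O(h^2|G(v)|)$. By (2), for small $h$,
$$F(S_h(v))\le F(v)-\frac{\gamma h}4\left(|G(v)|^2+|\nabla F(v)|^2\right).$$
Using (3) and the concavity of $f\mapsto f^\nu$, we deduce
$$F(S_h(v))\le F(v)-chF(v)^{2-2\nu},$$
$$|S_h(v)-v|\le2h|G(v)|\le C\left[F(v)^\nu-F(S_h(v))^\nu\right].$$
The second estimate provides a ball $B_2$ centered at $0$, independent of $h$, such that a sequence entering $B_2$ stays in $\frac12B_1$.

Choose $T_0$ such that $u(t)\in\frac12B_2$ for $t\ge T_0$, and let $n_0=\lceil T_0/h\rceil$. The usual estimate on a bounded time interval gives $|u_n-u(t_n)|\le Ch^p$ for $n\le n_0$. Thus $u_{n_0}\in B_2$ for small $h$. For $n\ge n_0$ we obtain, uniformly in $h$,
$$F(u_n)\le E(t_n),\qquad\sum_{k\ge n}|u_{k+1}-u_k|\le2\sum_{k\ge n}h|G(u_k)|\le CE(t_n)^\nu. \tag{21}$$
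For $\nu<1/2$, the first bound holds because $F(u_n)^{2\nu-1}$ increases by at least $ch$ at each step, as long as $F(u_n)>0$. In particular, $(u_n)$ converges.

For $n>n_0$, write
$$\begin{aligned}u_n-u(t_n)={}&\Phi_{t_n-t_{n_0}}(u_{n_0})-\Phi_{t_n-t_{n_0}}(u(t_{n_0}))\\&+\sum_{k=n_0}^{n-1}\Big[\Phi_{t_n-t_{k+1}}(S_h(u_k))-\Phi_{t_n-t_{k+1}}(\Phi_h(u_k))\Big].\end{aligned}$$
All the arguments belong to $B_1$. Corollary 2.6, (18) and (21) give (19).

Finally, let $T\ge T_0$. We use (19) up to the first grid time after $T$, and the tail estimates (5) and (21) from then on. This gives
$$\sup_n|u_n-u(t_n)|\le C\left[L(T+1)h^p+E(T)^\nu\right].$$
The choice of $T$ made in the proof of (17), with $\delta=h^p$, yields (20). □

## 4. The θ-scheme and the projected θ-scheme.

Let $\theta\in[0,1]$. All estimates in this section are uniform on compact sets.

**4.1. Schemes in $\mathbf R^d$.** The θ-scheme is
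$$u_{n+1}=u_n+h\left[\theta G(u_{n+1})+(1-\theta)G(u_n)\right]. \tag{22}$$
For implicit schemes we take the solution near $u_n$ given by the contraction principle.

**Lemma 4.1.** *Under (H1), the θ-scheme has order $1$, and it has order $2$ if $\theta=1/2$. If $G\in C^{p+1}$, a Runge–Kutta method of classical order $p$ has order $p$.*

*Proof.* For (22) we have $|S_h(v)-v|\le2h|G(v)|$. Substitution gives
$$S_h(v)=v+hG(v)+\theta h^2DG(v)G(v)+O(h^3|G(v)|).$$
The same expansion holds for $\Phi_h(v)$, with $1/2$ in place of $\theta$.

The stages of a Runge–Kutta method satisfy $V_i=v+h\sum_ja_{ij}G(V_j)$, whence $|G(V_i)|\le C|G(v)|$. Differentiating these equations shows by induction that $\partial_h^kV_i=O(|G(v)|)$ for $1\le k\le p+1$. Hence $\partial_h^{p+1}S_h(v)=O(|G(v)|)$, and the same is true of $\partial_h^{p+1}\Phi_h(v)$. The derivatives of order at most $p$ agree at $h=0$, so Taylor's formula gives (18). □

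**4.2. The projected θ-scheme.** As in [11, Section 4.2], let $G_v:v+T_vM\to T_vM$ be uniformly Lipschitz maps with $G_v(v)=G(v)$. Let $\Pi_M$ be a projection onto $M$ such that $\Pi_M(v+\xi)=v+\xi+O(|\xi|^2)$ for small $\xi\in T_vM$. The scheme is
$$\xi=\theta G_v(v+h\xi)+(1-\theta)G(v),\qquad S_h(v)=\Pi_M(v+h\xi).$$
Here $\xi=G(v)+O(h|G(v)|)$, so (18) holds with $p=1$.

**Corollary 4.2.** *If $u(t)\to\varphi$ and (H1)–(H4) hold, then (20) holds for the θ-scheme and the projected θ-scheme with $p=1$, and for the trapezoidal rule with $p=2$.*

## 5. Optimality.

We write the points of $\mathbf R^5$ as $(\rho,z,x,w)\in\mathbf R\times\mathbf C\times\mathbf R\times\mathbf R$. In the next two theorems the scheme is (22), with any $\theta\in[0,1]$. The constants and the required smallness of $h$ may depend on $\theta$ and on the initial datum.

**Theorem 5.1.** *1/ Let $0<\nu<1/4$. There is a vector field on $\mathbf R^5$ such that every solution with $\rho_0>0$ and $z_0\ne0$ converges to a point $\varphi$ where (H1)–(H4) hold with exponent $\nu$, and such that, for all small $h$,*
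$$c\,|\log h|^{-2\nu/(1-4\nu)}\le|\varphi(h)-\varphi|\le C\,|\log h|^{-2\nu/(1-4\nu)}. \tag{23}$$
*If $1/(2\nu)$ is an integer, then $F$ and $G$ are polynomials. If $1/(4\nu)$ is an integer, the conclusion holds whenever $\rho_0\ne0$ and $z_0\ne0$.*

*2/ For each $\lambda>0$ there are polynomials $F,G$ and a solution converging to a point where (H1)–(H4) hold with $\nu=1/4$, such that $|\varphi(h)-\varphi|\ge ch^{3/\lambda}$ for all small $h$.*

**Theorem 5.2.** *There is a polynomial vector field on $\mathbf R^5$ whose only zeros are $0$ and $e=(0,0,0,1)$, and which satisfies (2) on each bounded set for a suitable polynomial $F$. For every initial datum in a nonempty open set, $u(t)\to0$, whereas $u_n\to e$ for all small $h$.*

**5.1. The systems.** Put
$$m=\frac1{2\nu}\ge2,\qquad j=2m-2,\qquad X=(\rho,z),\qquad y=x-\rho^2 .$$
For $m>2$ we have $s=1-m/j$ and $1/(js)=2\nu/(1-4\nu)$. In the coordinates $(\rho,z,y,w)$, the system is
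$$\dot\rho=-\frac1j|\rho|^j\rho,\qquad\dot z=\Big(\mathrm i-\frac1j\Big)|z|^jz,\qquad\dot y=g(X,y):=y(\chi a-y^2),\qquad\dot w=q(X,y). \tag{24}$$
The functions $a=a(X)$, $q$ and $\chi$ are chosen as follows.

- If $m\ge3$ is an integer, then $\chi=1$, $\ a=\rho^{m-1}(2\operatorname{Re}z-\rho)$ and $q=\rho^{m-1}y^2$.
- If $m=2$, then $\chi=1$, $\ a=4\lambda\rho^2$ and $q=\rho y^2$.
- If $m>2$ is not an integer, then
$$\chi=\chi_0\Big(\frac{y^2}{\ell|X|^m}\Big),\qquad a=\Big(\frac{|X|}{\sqrt2}\Big)^{m-1}(2\operatorname{Re}z-\rho),\qquad q=\frac{|X|^{2m-1}y^2}{y^2+|X|^m}.$$
Here $\chi_0$ is smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The functions $\chi a$ and $q$ are set to $0$ at $X=0$.

In all cases $\ell$ denotes a large constant, such that in particular $|a|\le\ell|X|^m/2$. Then, for $y\neq0$,
$$g/y=a-y^2\ \text{ if }y^2\le\ell|X|^m,\qquad g/y\le-y^2/2\ \text{ otherwise},\qquad g/y\le a\ \text{ always}. \tag{25}$$

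For $m>2$ the mechanism is the following. As $z$ turns, the invariant hypersurface $\{y=0\}$ is alternately attracting and repelling. Attraction wins on average, so exact solutions approach it very fast. The scheme is applied in the coordinates $(\rho,z,x,w)$, in which this hypersurface is curved. It makes a new error at each step, and a single long repelling phase amplifies this error. The variable $w$ records the resulting excursion.

**Lemma 5.3.** *Given a bounded set, if $K$ is large enough, the function*
$$F=K\left(|\rho|^{2m}+|z|^{2m}\right)+y^4-2\chi ay^2$$
*and the field (24) satisfy (H1), and (2) holds on this set. The minimizers of $F$ form the $w$-axis, and (3) holds near each of them.*

*Proof.* We may use the coordinates $(X,y,w)$. Regularity needs proof only when $m$ is not an integer. Away from $(X,y)=0$, the functions $\chi ay$ and $\chi ay^2$ are smooth, and $q$ is $C^3$ because $2m-1>3$. Under the scaling $(X,y)\mapsto(tX,t^{m/2}y)$, these three functions have degrees $3m/2$, $2m$ and $2m-1\ge3m/2$. Each derivative lowers the degree by at most $m/2$. They are therefore locally $C^{2,1}$, $C^{3,1}$ and $C^{2,1}$, respectively. The other terms are regular enough because $j>2$.

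Let $\mathcal D=|X|^{2m-1}+|g|$. Considering the two regions in (25), and using $m-1\ge m/2$, we find on the bounded set
$$|q|+|\nabla_X(\chi ay^2)|\le Cy^2|X|^{m-1}\le C\mathcal D. \tag{26}$$
Next, $\partial_yF=-4g-2ay^2\partial_y\chi$. The last term vanishes unless $y^2\ge\ell|X|^m$. In that region its modulus is at most $C|y|^3/\ell\le|g|$, for $\ell$ large. Thus
$$-dF(G)\ge cK|X|^{4m-2}+3g^2-C\mathcal D|X|^{2m-1}\ge\mathcal D^2$$
for large $K$. Since $|G|+|dF|\le C\mathcal D$, this proves (2) and shows that $|dF|\ge c\mathcal D$.

For large $K$, the function $F$ is comparable to $|X|^{2m}+y^4$. In the first region of (25), $F^{1-\nu}\le C|X|^{2m-1}$. In the second, $F^{1-\nu}\le C|y|^3\le C|g|$. This proves (3). □

**Lemma 5.4.** *Let $m>2$, $\rho_0>0$ and $z_0\ne0$. Then $|y(t)|\le C|y_0|e^{-ct^s}$, with constants locally uniform in $X_0$. In particular, the solution converges to a point of the $w$-axis.*

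*Proof.* We have $\rho^{-j}=\rho_0^{-j}+t$, $\ |z|^{-j}=|z_0|^{-j}+t$ and $\arg z=\log t+\vartheta_*+o(1)$ for some $\vartheta_*$. Hence
$$a=t^{s-1}\big(2\cos(\log t+\vartheta_*)-1+o(1)\big),$$
$$\int_0^ta=t^s\left(2\operatorname{Re}\frac{e^{\mathrm i(\log t+\vartheta_*)}}{s+\mathrm i}-\frac1s+o(1)\right).$$
Since $2/|s+\mathrm i|<2<1/s$, the integral is at most $C-ct^s$. The bound on $y$ follows from $g/y\le a$. Then $q$ is integrable along the solution, so $w$ converges. □

**5.2. The discrete solutions.** Let $\rho_0>0$ and let $h$ be small. Both $\rho$ and $z$ solve an equation $\dot\zeta=\mu|\zeta|^j\zeta$ with $\operatorname{Re}\mu=-1/j$. For this equation, (22) reads
$$\zeta_{n+1}\big(1-h\theta\mu|\zeta_{n+1}|^j\big)=\zeta_n\big(1+h(1-\theta)\mu|\zeta_n|^j\big).$$
This determines $\zeta_{n+1}$ uniquely, and $|\zeta_{n+1}|\le|\zeta_n|$. If $\zeta_0\ne0$, it follows that
$$\frac{\zeta_{n+1}}{\zeta_n}=1+h|\zeta_n|^j\big(\mu+O(h)\big),\qquad|\zeta_n|^{-j}=|\zeta_0|^{-j}+t_n\big(1+O(h)\big), \tag{27}$$
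uniformly in $n$.

Let $f_n=-\rho_n^{j+1}/j$. We square the identity $\rho_{n+1}-h\theta f_{n+1}=\rho_n+h(1-\theta)f_n$ and subtract the result from the scheme for $x$. For $y_n=x_n-\rho_n^2$ this gives
$$\Xi_n(y_{n+1})=\Psi_n(y_n)+r_n,\qquad r_n=h^2\left[\theta^2f_{n+1}^2-(1-\theta)^2f_n^2\right], \tag{28}$$
where
$$\Xi_n(y)=y-h\theta g(X_{n+1},y),\qquad\Psi_n(y)=y+h(1-\theta)g(X_n,y).$$
By (27),
$$r_n=\begin{cases}\big(2\theta-1+O(h)\big)h^2f_n^2&\text{if }\theta\ne1/2,\\[1mm]-\big(\frac{j+1}{2j}+O(h)\big)h^3\rho_n^jf_n^2&\text{if }\theta=1/2.\end{cases}$$
So $r_n$ has a constant sign. The function $g$ is odd in $y$ and $q$ is even. Changing the signs of all the $y_n$ and $r_n$ if necessary, we may therefore assume
$$ch^3(1+t_n)^{-4}\le r_n\le Ch^2. \tag{29}$$

Choose $Y>|y_0|$ such that $g(X,Y)\le-1$ for $|X|\le|X_0|$. For small $h$, the map $\Xi_n$ is an increasing bijection of $\mathbf R$, so the scheme has a unique solution. On $[-Y,Y]$, both $\Xi_n$ and $\Psi_n$ have slopes in $[1/2,2]$. Since $\Xi_n(Y)-\Psi_n(Y)\ge h\ge r_n$, induction gives $|y_n|\le Y$. Moreover,
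$$y_n\ge0\quad\Longrightarrow\quad y_{n+1}\ge r_n/2. \tag{30}$$

Write $a_n=a(X_n)$. We claim that
$$y_n\ge0,\quad a_n,a_{n+1}\ge2A>0\quad\Longrightarrow\quad y_{n+1}\ge\min\big(\sqrt A,\ (1+hA)y_n\big). \tag{31}$$
Indeed, suppose that $y_{n+1}<\sqrt A$, and let $\eta=\min(y_n,\sqrt A)$. By (25) and (28),
$$(1-h\theta A)\,y_{n+1}\ge\Xi_n(y_{n+1})\ge\Psi_n(\eta)\ge\big(1+h(1-\theta)A\big)\eta .$$
Hence $y_{n+1}\ge(1+hA)\eta$. This forces $\eta=y_n$ and proves (31).

Finally, put $q_n=q(X_n,y_n)\ge0$ and $\bar q_n=\theta q_{n+1}+(1-\theta)q_n$, so that $w_{n+1}=w_n+h\bar q_n$.

**Lemma 5.5.** *Let $m>2$, $\rho_0>0$ and $z_0\ne0$. If $Q$ is large enough and $T=(Q|\log h|)^{1/s}$, then for all small $h$,*
$$\sum_{t_n\ge T}h\bar q_n\ge c\,T^{-1/j}. \tag{32}$$

*Proof.* Let $\vartheta_n$ be the argument of $z_n$, followed step by step. By (27), as $h\to0$ and uniformly for $t_n\ge T$,
$$\rho_n,\ |z_n|=t_n^{-1/j}(1+o(1)),\qquad\vartheta_{n+1}-\vartheta_n=\frac h{t_n}(1+o(1)),$$
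$$a_n=t_n^{s-1}\big(2\cos\vartheta_n-1+o(1)\big).$$
During the time interval $[T,e^{5\pi}T]$, the angle increases by more than $4\pi$. It therefore crosses $[\pi/2,3\pi/2]$ and afterwards $[-\pi/4,\pi/4]$, modulo $2\pi$. This provides two successive intervals of indices $I_-$ and $I_+$, each with at least $cT/h$ elements, such that
$$a_n\le-2A\ \text{ on }I_-,\qquad a_n\ge2A\ \text{ on }I_+,\qquad A=cT^{s-1}.$$
These constants $c$ do not depend on $Q$.

Suppose that $y_n<0$ throughout $I_-$. For $n,n+1\in I_-$, (25) and (28) give
$$(1+2h\theta A)|y_{n+1}|\le\big(1-2h(1-\theta)A\big)|y_n|-r_n .$$
Thus $|y_{n+1}|\le e^{-hA}|y_n|$ and $|y_n|\ge r_n$. At the penultimate index of $I_-$ we obtain
$$ch^3T^{-4}\le Ye^{-cT^s}=Yh^{cQ}.$$
This is false for large $Q$ and small $h$. So $y_n\ge0$ at some index of $I_-$. By (29) and (30), $y_n\ge ch^3T^{-4}$ on $I_+$.

Now apply (31) on $I_+$. Over the first half of $I_+$, the product of the factors $1+hA$ is at least $e^{cT^s}=h^{-cQ}$. For large $Q$, we conclude that $y_n^2\ge A$ on the whole second half. There $y_n^2\ge c|X_n|^m$, and hence $q_n\ge c|X_n|^{2m-1}\ge cT^{-1-1/j}$. Summation over this half gives (32). □

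**5.3. Proofs of the theorems.**

*Proof of Theorem 5.1.* 1/ By Lemmas 5.3 and 5.4, Theorem 3.2 applies, and it gives the upper bound in (23).

For the lower bound, let $n_1$ be the first index with $t_{n_1}^s\ge Q_1|\log h|$. We take $Q_1<Q$ so small that (19) gives $|w_{n_1}-w(t_{n_1})|\le Ch^{1/2}$. By Lemma 5.4, $w(\infty)-w(t_{n_1})\le Ch^c$. Since all the $\bar q_n$ are nonnegative, Lemma 5.5 yields
$$\lim_nw_n-w(\infty)\ \ge\ cT^{-1/j}-Ch^{1/2}-Ch^c\ \ge\ c\,|\log h|^{-1/(js)} .$$
This is the lower bound.

If $m$ is an even integer, the linear map $(\rho,z,x,w)\mapsto(-\rho,-z,x,-w)$ preserves both the system and the scheme. This covers $\rho_0<0$.

2/ Take $m=2$, $\rho_0=1$ and $z_0=y_0=w_0=0$. The exact solution has $y=w=0$ and converges to $0$. By (27), we have $a_n,a_{n+1}\ge2A_n$ with $A_n=\lambda/(1+t_n)$. For small $h$ we also have
$$1+hA_n\ge\Big(\frac{1+t_{n+1}}{1+t_n}\Big)^{\lambda/2}.$$
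By (29) and (30), $y_1\ge ch^3$. Induction using (31) gives
$$y_n\ge\min\big(\sqrt{A_n},\ ch^3(1+t_n)^{\lambda/2}\big),\qquad n\ge1 .$$
Thus $y_n^2\ge A_n$ and $q_n\ge ct_n^{-3/2}$ whenever $t_n\ge h^{-6/\lambda}$. Summation gives $\lim_nw_n\ge ch^{3/\lambda}$. □

*Proof of Theorem 5.2.* Take $m=3$ and replace the last equation of (24) by
$$\dot w=V(w)+q,\qquad V(w)=w^2(1-w).$$
The new field $\tilde G$ vanishes only at $0$ and $e$. Let $\tilde F=F-\delta\int_0^wV$. On a bounded set, (26) gives, for small $\delta>0$,
$$-d\tilde F(\tilde G)\ge\mathcal D^2+\delta V(V+q)\ge\tfrac12\left(\mathcal D^2+\delta V^2\right).$$
Since $|\tilde G|+|d\tilde F|\le C(\mathcal D+|V|)$, condition (2) follows. The exact and discrete components $(X,y)$ are unchanged, so they tend to $0$.

Take $X_0$ near $(1,1)$, $|y_0|$ small and $-1<w_0<-1/2$. By Lemma 5.4, $0\le q\le\frac18(1+t)^{-2}$ along the exact solution. Then $-\frac14(1+t)^{-1}$ is a supersolution of the equation for $w$. So $w(t)$ is negative and increasing. Its limit is a zero of $V$, hence $w(t)\to0$.

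The discrete equation is $\Xi(w_{n+1})=\Psi(w_n)+h\bar q_n$, where $\Xi=\mathrm{id}-h\theta V$ and $\Psi=\mathrm{id}+h(1-\theta)V$. Choose $W>1$, independent of $h$, with $V(W)\le-\sup_nq_n$. For small $h$, the map $\Xi$ is an increasing bijection of $\mathbf R$ and $\Psi$ is increasing on $[-1,W]$. Since $\Psi-\Xi=hV$, induction gives
$$\min(w_n,1)\le w_{n+1}\le W. \tag{33}$$

Suppose that $w_n\le0$ for all $n$. Then $(w_n)$ is nondecreasing and $w_{n+1}-w_n\ge hw_{n+1}^2+h\bar q_n$. Summing from $0$ gives $t_nw_n^2\le1$. Summing from the first index $n$ with $t_n\ge T$, and using (32) with $j=4$, gives
$$cT^{-1/4}\le-w_n\le T^{-1/2}.$$
This is impossible for small $h$. Hence some $w_n$ is positive, and $\liminf w_n>0$ by (33).

The maps $\Xi$ and $\Psi$ are continuous and increasing on $[-1,W]$, and $\bar q_n\to0$. So the upper and lower limits of $(w_n)$ both solve $\Xi(w)=\Psi(w)$, that is, $V(w)=0$. Both are therefore equal to $1$. □

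## 6. Application to the Landau–Lifshitz equations.

We close with the finite element discretization of [11, Section 7], on a fixed mesh of a domain $\Omega$ with nodal basis $(\phi_i)$. Here $M$ is the set of piecewise affine maps with nodal values in $S^2$, and $F(v)=\frac12\int_\Omega|\nabla v|^2$. Given a damping parameter $\alpha_0>0$, define on $T_vM$ the coercive bilinear form
$$b_v(\xi,\psi)=\alpha_0\int_\Omega\xi\cdot\psi-\sum_i(v_i\times\xi_i)\cdot\psi_i\int_\Omega\phi_i .$$
One step of Alouges' θ-scheme, in the form used in [11], first finds $\xi\in T_vM$ such that
$$b_v(\xi,\psi)=-(1+\alpha_0^2)\int_\Omega\nabla(v+\theta h\xi)\cdot\nabla\psi\qquad\forall\psi\in T_vM.$$
It then normalizes the nodal values of $v+h\xi$. The field $G(v)$ is the solution of the same problem with $h=0$.

Both $F$ and $G$ are smooth. By [11, Lemma 7.2], condition (2) holds on $M$, and a Łojasiewicz inequality holds near each point. Subtracting the equations for $\xi$ and $G(v)$ gives $|\xi-G(v)|\le Ch|\xi|$. The normalization changes $v+h\xi$ by $O(h^2|\xi|^2)$. So the scheme has order $1$, and Theorem 3.2 applies.

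**Corollary 6.1.** *Suppose that a solution of the space-discrete Landau–Lifshitz equations converges to a local minimizer of $F$ with Łojasiewicz exponent $\nu$. Then, for small $h$, Alouges' θ-scheme approximates this solution uniformly in time, and hence its limit, with error at most $C\omega_\nu(h)$.*

The constants depend on the mesh. We do not know whether the logarithmic rate actually occurs for this system.
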